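# Dimension Discovery without Labels: Incompressible Flows Identify their Latent Gaussian Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorrenson, Rother and Köthe (2020) showed that an invertible network with one latent Gaussian per class can discover the informative variables of a dataset, provided every data point carries its class label. They implemented this with a volume-preserving network and left the unsupervised case open. We prove that, for identifying the latent distribution, volume preservation can replace the labels entirely. For all class weights, all class-dependent means and almost all variances, the unlabeled data density determines the number of classes, the intrinsic dimension, and all weights, means and variances, up to permutation and component-wise affine maps. The mixing may be any locally bi-Lipschitz volume-preserving map, and the estimating model may have any number of components. If the number of classes is known, measurability of the mixing is enough. For mixtures with a shared covariance matrix we prove identifiability up to an affine map with no exceptional parameters. An explicit example shows that exceptional variances do exist in general.

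## 1 Introduction

A latent-variable model trained without labels returns some number of clusters and some number of informative directions. One would like these to be properties of the data. For an unrestricted invertible network they are not, because any smooth positive density can be transported to any other. Nonlinear ICA removes the ambiguity by observing a condition, such as a class label, together with each data point (Khemakhem et al., 2020). Sorrenson et al. (2020) showed that the intrinsic dimension can then be discovered as well. Their paper closes by asking whether the labels can be dispensed with.

Their General Incompressible-flow Network (GIN) has a property which their identifiability proof never uses: its Jacobian determinant is one. This constraint looks too weak to help. It is one equation on $d$ functions, and it allows the level sets of a density to be stirred freely (Buchholz et al., 2022). A measurable volume-preserving map retains little more than the volumes of the superlevel sets, which form a single decreasing function of one variable.

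We show that this one function determines a generic Gaussian mixture, in any dimension and however strongly its components overlap. The integral of the $k$-th power of the density is a finite sum of exponentials, one for each way of assigning $k$ labels. The data reveal only the total, but a transcendence argument separates the summands.

The contributions are as follows:

- We prove that unlabeled data identify the latent distribution of an incompressible flow for almost all variances, including the number of classes and the intrinsic dimension (Theorems 1 and 2). No genericity is required of the estimating model.
- We prove identifiability up to an affine map for all mixtures with a shared covariance matrix (Theorem 3), and show by example that the exceptional set in Theorem 1 cannot be removed.
- We deduce that approximate fits have approximately correct latent parameters. We also show that several unlabeled datasets with unknown class proportions can substitute for labels in recovering the latent variables themselves.

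## 2 Related Work

Unrestricted nonlinear ICA is not identifiable (Hyvärinen & Pajunen, 1999). Positive results with observed conditions were given by Hyvärinen & Morioka (2016), Hyvärinen et al. (2019) and Khemakhem et al. (2020), and extended to unknown dimension by Sorrenson et al. (2020). Yang et al. (2022) use volume preservation to reduce the number of classes required, but the classes are still observed.

Willetts & Paige (2021) found empirically that a learned mixture prior can stand in for labels. The closest theorems are those of Kivva et al. (2022) and Wu (2026), who identify a latent Gaussian mixture up to an affine map without labels. Both assume a piecewise affine decoder, so the data density is locally a Gaussian mixture. Under further conditions they also identify the decoder. Our decoders form a nonparametric class, and the data density need not resemble a Gaussian mixture on any open set.

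For volume-preserving maps without labels, the results we know of are negative. Buchholz et al. (2022) show that the mixing function is not identifiable. Draxler et al. (2024) use the invariance of the sorted density and of the number of modes to show that such flows are not universal. We start from the same invariants and prove that they determine the latent model. Boutin et al. (2021) recover the shape of a Gaussian mixture from a different one-dimensional summary, the distribution of the distance between two samples, which does not survive nonlinear mixing.

Several tools are borrowed. Lemma 2 combines the theorem of Ax (1971) with the predimension argument from the theory of exponential fields (Zilber, 2005; Kirby, 2010). Ax's theorem was recently applied to the modes of Gaussian mixtures by Améndola & Rodriguez (2026). Appendix C uses the linear independence of real radicals (Mordell, 1953; Siegel, 1972), reduction of power moments modulo primes as in van den Essen et al. (2011), and the reconstruction of a metric measure space from random distance matrices (Gromov, 1999).

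## 3 Theory

### 3.1 Generating and Estimating Models

The generating latent space consists of informative variables $z\in\mathbb R^n$ and noise $\varepsilon\in\mathbb R^{d-n}$, where $1\le n\le d$. There are $M\ge2$ classes with positive weights $\rho_u$. **The class $u$ is never observed.** The latent density is

$$
p=\sum_{u=1}^M p_u,\qquad p_u(z,\varepsilon)=\rho_u\,N_u(z)\,\varphi(\varepsilon),\qquad N_u(z)=\prod_{i=1}^n\mathcal N(z_i;\mu_{ui},1/\lambda_{ui}). \tag{1}
$$

Here $\varphi$ is a bounded probability density and the $\lambda_{ui}>0$ are precisions. If $n=d$, we regard $\mathbb R^0$ as a point of unit mass. We assume that each informative variable has a class-dependent mean:

$$
\text{for each } i,\ \text{the numbers }\mu_{1i},\dots,\mu_{Mi}\text{ are not all equal.} \tag{2}
$$

The estimating model knows neither $M$ nor $n$. Its latent density is any finite mixture with positive weights and diagonal covariances,

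$$
q=\sum_{v=1}^{M'}q_v,\qquad q_v(w)=\rho'_v\prod_{j=1}^d\mathcal N(w_j;\mu'_{vj},1/\lambda'_{vj}). \tag{3}
$$

Call a map *incompressible* if it is a bijection between subsets of $\mathbb R^d$ of full measure, is measurable in both directions, and preserves Lebesgue measure. The two models produce data $x=f(z,\varepsilon)$ and $x=g(w)$, with $f$ and $g$ incompressible. A perfect fit means

$$
p\circ f^{-1}=q\circ g^{-1}\quad\text{almost everywhere.} \tag{4}
$$

Write $Z_k(p)=\int p^k$. There is no Jacobian term in (4), so it implies

$$
Z_k(p)=Z_k(q)\qquad\text{for all integers }k\ge1. \tag{5}
$$

In other words, the two latent densities have the same Rényi entropies of every integer order $k\ge2$.

### 3.2 Identifiability without Labels

Fix any weights, any means satisfying (2), and any noise density. For almost all precisions, (5) has the following consequence (Theorem 1, Appendix A). There are distinct indices $j_1,\dots,j_n$ and constants $a_i\ne0$, $b_i$ such that

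$$
(a_1w_{j_1}+b_1,\dots,a_nw_{j_n}+b_n)\ \text{ has the same distribution as }\ z,
$$

and this vector is independent of the other $d-n$ estimated variables.

The estimating model might still invent classes inside those other variables. This cannot happen if $M'<2M$. It cannot happen for any $M'$ if the noise is Gaussian and $f,g$ are locally bi-Lipschitz, as all GINs and all diffeomorphisms are (Theorem 2, Appendix B). In both cases the estimating model has exactly $M$ distinct components, and exactly $n$ of its variables depend on the component. The intrinsic dimension is thus discovered without supervision. Two classes suffice, whatever the value of $n$.

### 3.3 Latent Spaces with a Shared Covariance

Models in which all classes have the same covariance form a null set, so Theorem 1 says nothing about them. For this family we prove a result without exceptions (Theorem 3, Appendix C). If $p$ and $q$ are Gaussian mixtures, each with a shared covariance matrix, then (5) holds if and only if they differ by a volume-preserving affine map. The intrinsic dimension is here the dimension of the affine span of the means.

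### 3.4 Approximate Fits and Recovery of Latent Values

An exact fit is not needed. On compact sets of $M$-component parameters, the parameter error is bounded by a power of the Kullback–Leibler divergence between data and model, uniformly in $f$ and $g$ (Corollary 1, Appendix D).

These results concern the latent *distribution*. One unlabeled dataset cannot determine the latent *value* of each data point. For $d\ge2$ and Gaussian noise, the flow of the vector field $(\partial_2p,-\partial_1p,0,\dots,0)$ preserves both volume and $p$, so it can be composed with $f$ without changing the data (Buchholz et al., 2022). However, $M$ unlabeled datasets with unknown, linearly independent class proportions determine all class-conditional data densities (Corollary 2, Appendix D). The existing theory for labeled data then applies.

## 4 Example: Conditions of Theory Not Fulfilled

The words "almost all" cannot be removed from Theorem 1. Write a point of $\mathbb R^6$ as $(s,t,y)$ with $s,t,y\in\mathbb R^2$. Let $A(y)=e^{-2y_1^2-(y_2-1)^2}$ and $B(y_1,y_2)=A(y_2,y_1)$. With $C$ the normalizing constant of $p$, define

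$$
p=C\left(Ae^{-2|s|^2-|t|^2}+Be^{-|s|^2-2|t|^2}\right),\qquad
q=C\,e^{-\frac32|s|^2}\left(Ae^{-|t|^2}+Be^{-2|t|^2}\right).
$$

On $\{|s|<|t|\}$ define $h(s,t,y)=(s',t',y)$ by

$$
|s'|^2=2|s|^2,\qquad \arg s'=\tfrac12\arg s,\qquad |t'|^2=|t|^2-|s|^2,\qquad \arg t'=\arg t,
$$

with arguments in $(0,2\pi)$. The area element of a plane is $\frac12\,d|s|^2\,d\arg s$, so $h$ preserves volume. Up to null sets its image is the half-space $\{s_2'>0\}$, and substitution gives $q\circ h=p$.

On $\{|s|>|t|\}$, first exchange $s\leftrightarrow t$ and $y_1\leftrightarrow y_2$, which preserves $p$. Then apply the map above, followed by $s'\mapsto-s'$. The result is an incompressible map of $\mathbb R^6$ with $q\circ h=p$.

Both components of $p$ are isotropic on the block $(s,y_1)$ and on the block $(t,y_2)$. After a suitable rotation of each block, $p$ has the form (1) and satisfies (2) with $n=6$. Thus $p$ has weights $(\frac12,\frac12)$ and no noise variables, while $q$ explains the same data with weights $(\frac23,\frac13)$ and two noise variables.

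## 5 Conclusion and Outlook

When the generating process preserves volume, labels are generically unnecessary for finding the classes' weights, means and variances, their number, and the intrinsic dimension. This answers the unsupervised question of Sorrenson et al. (2020) positively for the latent distribution. For latent values from a single dataset, the answer was already known to be negative.

The exceptional set in Theorem 1 comes from Sard's theorem, and we have no explicit description of it. The theorem does not cover informative variables whose variance alone depends on the class, or class-dependent full covariance matrices. The exponent in Corollary 1 is also not explicit, so the sample complexity remains open.

# Supplementary Material

## A Proof of Identifiability

**Theorem 1.** *Fix $M\ge2$, $1\le n\le d$, positive weights $\rho_u$, means satisfying (2), and a bounded noise density $\varphi$. There is a Lebesgue null set $\mathcal E\subset(0,\infty)^{M\times n}$ with the following property. Let $\lambda\notin\mathcal E$, and let $q$ be any mixture (3), with any $M'$, that satisfies (5). Then there are a surjection $\kappa:\{1,\dots,M'\}\to\{1,\dots,M\}$, distinct indices $j_1,\dots,j_n$ and constants $a_i\neq0$, $b_i$ such that:*

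1. *In component $v$, the variable $a_iw_{j_i}+b_i$ has mean $\mu_{\kappa(v)i}$ and precision $\lambda_{\kappa(v)i}$.*
2. *The group of components $\kappa^{-1}(u)$ has total weight $\rho_u$.*
3. *The remaining $d-n$ variables have the same joint density $r$ within every group.*

**Proof:** The argument occupies A.1–A.5. We write $|\alpha|$ for the sum of the entries of a vector, $e_u$ for unit vectors, and $\mathbb N=\{0,1,\dots\}$.

### A.1 The invariants in closed form

For nonzero $\alpha\in\mathbb R^M$ put

$$
\ell_i(\alpha)=\sum_u\alpha_u\lambda_{ui},\qquad m_i(\alpha)=\sum_u\alpha_u\lambda_{ui}\mu_{ui},\qquad R(\alpha)=\sum_{i=1}^n\frac{m_i(\alpha)^2}{2\ell_i(\alpha)}.
$$

Define $\ell'_j(\beta)$, $m'_j(\beta)$ and $R'(\beta)$ in the same way from the parameters of $q$, with $j=1,\dots,d$. Let $c_u=\rho_uN_u(0)$ and $c'_v=q_v(0)$. For $\alpha\in\mathbb N^M$ and $\beta\in\mathbb N^{M'}$ with $|\alpha|=|\beta|=k\ge1$, Gaussian integration gives

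$$
T(\alpha):=\int\prod_up_u^{\alpha_u}=Z_k(\varphi)\,(2\pi)^{n/2}\prod_uc_u^{\alpha_u}\prod_i\ell_i(\alpha)^{-1/2}\;e^{R(\alpha)},
$$

$$
T'(\beta):=\int\prod_vq_v^{\beta_v}=(2\pi)^{d/2}\prod_v(c'_v)^{\beta_v}\prod_j\ell'_j(\beta)^{-1/2}\;e^{R'(\beta)}.
$$

By the multinomial theorem, (5) reads

$$
\sum_{|\alpha|=k}\binom k\alpha T(\alpha)=\sum_{|\beta|=k}\binom k\beta T'(\beta),\qquad k\ge1. \tag{6}
$$

Every term is positive. Every term is also real analytic in $\lambda$ and in $\theta=(\rho',\mu',\lambda')$. We let $\rho'$ range over all positive vectors, since the case $k=1$ enforces normalization.

### A.2 From one solution to a family of solutions

**Lemma 1.** *There is a null set $\mathcal E$ such that, whenever $\lambda^0\notin\mathcal E$ and $(\lambda^0,\theta^0)$ solves (6), there are an open ball $U\ni\lambda^0$ and an analytic map $\theta$ on $U$ with $\theta(\lambda^0)=\theta^0$ for which every $(\lambda,\theta(\lambda))$ solves (6).*

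**Proof:** The common zero set of any family of analytic functions on an analytic manifold is a countable union of analytic submanifolds. To see this, use induction on the dimension and work in a connected chart. If all the functions vanish identically, there is nothing to prove. Otherwise choose one, $h\not\equiv0$. Each zero of $h$ lies on one of the countably many hypersurfaces $\{\partial^\gamma h=0,\ \nabla\partial^\gamma h\ne0\}$, and the induction hypothesis applies to these.

Decompose the solution set of (6) in this way for every $M'$. Let $\mathcal E$ be the union, over all the resulting submanifolds, of the critical values of the projection $(\lambda,\theta)\mapsto\lambda$. By Sard's theorem $\mathcal E$ is null. If $\lambda^0\notin\mathcal E$, the projection is a submersion at $(\lambda^0,\theta^0)$ on a submanifold of solutions. The analytic implicit function theorem gives the map $\theta$. ∎

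Fix such $\lambda^0$, $U$ and $\theta$. All parameters of $q$ are now analytic functions of $\lambda\in U$. We work in the fraction field of the ring of analytic functions on $U$. Let $F$ be the subfield generated over $\mathbb R$ by the finitely many functions $\lambda_{ui},c_u,c'_v,\lambda'_{vj},\mu'_{vj}$. Let $\mathcal A$ be the space of elements of $F$ that are analytic on $U$.

### A.3 Separating the exponentials

We use the following consequence of Theorem 3 of Ax (1971). If analytic functions $y_1,\dots,y_h$ on $U$ are linearly independent over $\mathbb Q$ modulo constants, then

$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_h,e^{y_1},\dots,e^{y_h})\ge h.
$$

**Lemma 2.** *There is a finite-dimensional real subspace $W\subset\mathcal A$ with the following property. Suppose a finite sum $\sum_j\xi_je^{r_j}$ vanishes, where $r_j\in\mathcal A$ and the $\xi_j$ are analytic functions algebraic over $F$. Then the subsum over each congruence class of the $r_j$ modulo $W$ vanishes.*

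**Proof:** For a finite-dimensional $\mathbb Q$-subspace $V\subset\mathcal A$ with $V\cap\mathbb R=0$, let

$$
\delta(V)=\operatorname{trdeg}_FF(e^V)-\dim_{\mathbb Q}V.
$$

By Ax's theorem, $\delta(V)\ge-\operatorname{trdeg}_{\mathbb R}F$. Hence the integer $\delta$ attains its minimum at some $E$. Let $W$ be the real span of $E$ and the constants.

The images of the $r_j$ in $\mathcal A/(E+\mathbb R)$ generate a free abelian group. Lift a basis of it to $y_1,\dots,y_h\in\mathcal A$. Minimality gives $\delta(E+\sum_l\mathbb Qy_l)\ge\delta(E)$. So $e^{y_1},\dots,e^{y_h}$ are algebraically independent over $F(e^E)$, and also over the algebraic extension obtained by adjoining the $\xi_j$.

Each $e^{r_j}$ is a nonzero element of $F(e^E)$ times a Laurent monomial in the $e^{y_l}$. Two of these monomials agree exactly when the exponents $r_j$ are congruent modulo $E+\mathbb R$. The sum therefore vanishes on each class modulo $E+\mathbb R$, and hence on each class modulo $W$. ∎

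Lemma 2 applies to (6), with the same $W$ for all $k$.

For fixed $\alpha$, the exponent $R(\alpha)$ is a rational function of $\lambda$. The rational functions of $\lambda$ that belong to $W$ form a finite-dimensional space, so they have a common denominator $\Delta(\lambda)$. Call $\alpha\in\mathbb R^M$ *regular* if it has no zero entry and the linear polynomial $\ell_1(\alpha)$ in $\lambda$ does not divide $\Delta$. The non-regular vectors form a finite union of hyperplanes and lines through the origin. These are proper subspaces because $M\ge2$.

**Lemma 3.** *If $\alpha$ is regular, $|\alpha'|=|\alpha|\neq0$ and $R(\alpha)-R(\alpha')\in W$, then $\alpha'=\alpha$.*

**Proof:** By (2), and since $\alpha$ has no zero entry, $m_1(\alpha)$ is not a multiple of $\ell_1(\alpha)$. The summands of $R(\alpha)$ with $i\ne1$ involve other variables. So $R(\alpha)$ has a pole along $\ell_1(\alpha)=0$. No rational function in $W$ has this pole, so $R(\alpha')$ must have it. Then $\ell_1(\alpha')$ is proportional to $\ell_1(\alpha)$, so $\alpha'$ is proportional to $\alpha$. The factor is one because $|\alpha'|=|\alpha|$. ∎

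### A.4 Recovering the labels

Call nonzero vectors $\alpha\in[0,\infty)^M$ and $\beta\in[0,\infty)^{M'}$ *partners* if $|\alpha|=|\beta|$ and $D(\alpha,\beta):=R(\alpha)-R'(\beta)$ lies in $W$.

Point evaluations span the dual of $W$. We can therefore choose points $\lambda^{(s)}\in U$ and a basis $\psi_s$ of $W$ dual to evaluation at these points. Then $D(\alpha,\beta)\in W$ if and only if

$$
D(\alpha,\beta;\lambda)=\sum_s\psi_s(\lambda)\,D(\alpha,\beta;\lambda^{(s)})\qquad\text{for all }\lambda\in U. \tag{7}
$$

For each $\lambda$ this is a rational equation in $(\alpha,\beta)$, homogeneous of degree one, whose denominators are positive on nonzero nonnegative vectors. Partnership is therefore a closed relation on such vectors and is invariant under simultaneous positive scaling. By the Hilbert basis theorem it is semialgebraic.

**Lemma 4.** *There is a surjection $\kappa$ such that, for the matrix $P$ with columns $Pe_v=e_{\kappa(v)}$, the vectors $P\beta$ and $\beta$ are partners for every nonzero $\beta\ge0$.*

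**Proof:** *Existence of partners.* Apply Lemma 2 to (6). All terms are positive, so a congruence class occurring on one side also occurs on the other. Thus every nonzero $\alpha\in\mathbb N^M$ has an integer partner, and so does every nonzero $\beta\in\mathbb N^{M'}$. By scaling, closedness and compactness of the simplex, every nonzero real $\beta\ge0$ has a partner.

Let $G$ be the set of $\beta$ with a regular partner. It is nonempty because $\mathbb N^M$ contains regular vectors. By Lemma 3, each $\beta\in G$ has exactly one partner $\alpha(\beta)$. The complement of $G$ therefore consists of the $\beta$ with a non-regular partner, and is relatively closed by compactness. So $G$ has nonempty interior.

*Linearity.* The function $\alpha(\beta)$ is semialgebraic, homogeneous of degree one, and integer-valued at integer points. A semialgebraic function is smooth outside a set of lower dimension (Bochnak et al., 1998), so $\alpha(\beta)$ is $C^1$ on some open ball $B\subset G$. Let $\beta\in B$ be rational, and let $N\to\infty$ through multiples of its denominators. Then

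$$
\alpha(N\beta+e_v)-\alpha(N\beta)=N\big(\alpha(\beta+e_v/N)-\alpha(\beta)\big)\longrightarrow\partial_v\alpha(\beta).
$$

The left side is an integer vector. The Jacobian is thus continuous and integer-valued on a dense subset of $B$, so it is a constant integer matrix $P$. Euler's identity gives $\alpha(\beta)=P\beta$ on $B$. Since $|P\beta|=|\beta|$ on $B$, each column of $P$ sums to one. For each $\lambda$, equation (7) with $\alpha=P\beta$ holds on $B$, and hence as an identity of rational functions of $\beta$.

*Nonnegativity.* Consider those $\beta>0$ for which $P\beta$ is regular and all $\ell_i(P\beta;\lambda^{(s)})$ are nonzero. They are dense in the orthant, since the excluded set is a finite union of linear subspaces which do not meet $B$. For such $\beta$, equation (7) holds at every $\lambda$ where the $\ell_i(P\beta;\lambda)$ are nonzero. So $R(P\beta)-R'(\beta)\in W$.

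If $\alpha'\ge0$ is a partner of this $\beta$, Lemma 3 gives $P\beta=\alpha'\ge0$. By density, $P$ has nonnegative entries. Its columns are nonnegative integer vectors with sum one, so they are unit vectors $e_{\kappa(v)}$. The map $\kappa$ is onto because $P\beta$ has no zero entry for $\beta\in B$. All denominators in (7) are now positive for $\alpha=P\beta$ and nonzero $\beta\ge0$, which proves the lemma. ∎

Let $\alpha\in\mathbb N^M$ be regular and $k=|\alpha|$. By Lemmas 3 and 4, the class of $R(\alpha)$ in (6) contains only $\alpha$ on the left, and exactly the $\beta$ with $P\beta=\alpha$ on the right. Lemma 2 gives

$$
\binom k\alpha T(\alpha)=\sum_{P\beta=\alpha}\binom k\beta T'(\beta).
$$

Divide by $\binom k\alpha$ and apply the multinomial theorem within each group. We obtain

$$
\int\prod_up_u^{\alpha_u}=\int\prod_u\Big(\sum_{\kappa(v)=u}q_v\Big)^{\alpha_u}\qquad\text{for all }\lambda\in U\text{ and all regular }\alpha\in\mathbb N^M. \tag{8}
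$$

These are identities one would otherwise obtain by observing the labels.

### A.5 Matching the latent variables

**Lemma 5.** *Fix $\lambda\in U$. Suppose there is an invertible affine change of variables $w\mapsto(z,y)$ after which each component $v$ is the product of $N_{\kappa(v)}(z)$ and a Gaussian in $y$. Then group $u$ has weight $\rho_u$, and $y$ has the same density in all groups.*

**Proof:** Let $J$ be the absolute determinant of the change of variables. Write

$$
\sum_{\kappa(v)=u}q_v(w)=J\rho_uN_u(z)\,r_u(y),
$$

where $r_u$ is positive and continuous. By (8), $\int\prod_ur_u^{\alpha_u}=J^{1-k}Z_k(\varphi)$ for regular $\alpha$. The right side depends only on $k=|\alpha|$.

Given $u$ and $u'$, choose $\gamma\in\mathbb N^M$ such that $\gamma+2e_u$, $\gamma+e_u+e_{u'}$ and $\gamma+2e_{u'}$ are all regular. Expanding the square gives

$$
\int(r_u-r_{u'})^2\prod_lr_l^{\gamma_l}=0.
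$$

So all $r_u$ equal one function $r$. Finally, $\int q=1$ gives $\int r=1$. ∎

Now regard (7), with $\alpha=P\beta$, as an identity in $\beta$. The poles of its right side lie on a finite list of hyperplanes which does not depend on $\lambda$. Let $H_i=\{\beta:\ell_i(P\beta;\lambda)=0\}$. Since $P$ is onto, $H_i$ determines the $i$-th column of $\lambda$ up to scale. As $M\ge2$, the following conditions hold for all $\lambda$ in a dense subset $U'\subset U$:

- the hyperplanes $H_1,\dots,H_n$ are distinct and not on the list;
- no column of $\lambda$ is constant.

Fix $\lambda\in U'$. Then $R(P\beta)-R'(\beta)$ has no pole along any $H_i$. Let $I_i$ be the set of $j$ for which $\ell'_j$ is proportional to $\ell_i\circ P$. These sets are disjoint. Rescaling a variable $w_j$ does not change $R'$, so we may assume $\ell'_j=\ell_i\circ P$ for $j\in I_i$. Cancellation of the pole means

$$
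\sum_{j\in I_i}m'_j(\beta)^2=m_i(P\beta)^2\qquad\text{for }\beta\in H_i.
$$

By (2), the right side does not vanish identically on $H_i$, so $I_i$ is nonempty. The left side is a sum of real squares, so each $m'_j$ vanishes wherever both $\ell_i\circ P$ and $m_i\circ P$ do. Hence

$$
m'_j=t_j\,m_i\circ P+\nu_j\,\ell_i\circ P,\qquad\sum_{j\in I_i}t_j^2=1.
$$

Evaluating at $e_v$ gives $\mu'_{vj}=t_j\mu_{\kappa(v)i}+\nu_j$.

Every component is isotropic on the block of variables $I_i$. Subtract $\nu$ from this block and apply an orthogonal map sending $t$ to the first unit vector. In component $v$, the first variable of the block now has law $\mathcal N(\mu_{\kappa(v)i},1/\lambda_{\kappa(v)i})$. Any further variable of the block has law $\mathcal N(0,1/\lambda_{\kappa(v)i})$.

Lemma 5 applies and shows that a further variable would have the same law in every group. This is impossible, since column $i$ of $\lambda$ is not constant. So $I_i=\{j_i\}$. In the original coordinates there are therefore $a_i\ne0$ and $b_i$ with

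$$
\lambda'_{vj_i}=a_i^2\lambda_{\kappa(v)i},\qquad a_i\mu'_{vj_i}+b_i=\mu_{\kappa(v)i}\qquad\text{for all }v,i. \tag{9}
$$

Finally, let $\lambda\to\lambda^0$ within $U'$, along a sequence on which the $j_i$ and the signs of the $a_i$ are constant. By (9) and continuity of $\theta$, the $a_i$ converge to nonzero limits and the $b_i$ converge. Thus (9) holds at $\lambda^0$, which is statement 1. Lemma 5 at $\lambda^0$ gives statements 2 and 3. ∎

## B No Spurious Classes in the Noise

**Theorem 2.** *In the setting of Theorem 1, let the Gaussian components of $q$ be pairwise distinct. Suppose that either*

- *(a) $M'<2M$, or*
- *(b) $\varphi$ is Gaussian, and (4) holds with incompressible, locally bi-Lipschitz homeomorphisms $f,g$ of $\mathbb R^d$.*

*Then $r$ is a single Gaussian and $M'=M$.*

We first record an elementary fact. At a critical point $y$ of a Gaussian mixture with means $\mu_v$ and precision matrices $\Lambda_v$,

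$$
y=\Big(\sum_v\sigma_v\Lambda_v\Big)^{-1}\sum_v\sigma_v\Lambda_v\mu_v,
$$

where $\sigma$ is the vector of posterior probabilities at $y$. The critical set is therefore compact, and it stays bounded under small changes of the parameters.

**Lemma 6.** *Let $r$ be a finite Gaussian mixture on $\mathbb R^m$, $m\ge1$, all of whose critical points are global maxima. If $Z_k(r)=Z_k(\varphi)$ for all $k$, where $\varphi$ is a Gaussian density on $\mathbb R^m$, then $r$ is Gaussian.*

**Proof:** *There is one critical point.* Taking $k$-th roots shows $\max r=\max\varphi$. So $h=r/\max r$ satisfies $\int h^k=Ck^{-m/2}$ for all $k$.

Suppose the Hessian at some maximum had a null direction $y_1$. In coordinates centered there, $h\ge1-C'(|y_1|^3+y_2^2+\dots+y_m^2)$ locally. This would give $\int h^k\ge C''k^{-(m-1)/2-1/3}$, a contradiction for large $k$. The critical points are thus finitely many nondegenerate maxima. Their basins under gradient ascent are open and partition $\mathbb R^m$, so there is only one. Move it to the origin and write

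$$
h(y)=\sum_v\eta_v\exp\big(b_v^\top y-\tfrac12y^\top\Lambda_vy\big),\qquad\eta_v>0,\quad\sum_v\eta_v=1,\quad\sum_v\eta_vb_v=0. \tag{10}
$$

The negative Hessian at the origin is $H=\sum_v\eta_v(\Lambda_v-b_vb_v^\top)\succ0$.

*Reduction to algebraic parameters.* Laplace's method gives the asymptotic expansion

$$
\int h^k\sim(2\pi/k)^{m/2}(\det H)^{-1/2}\Big(1+\sum_{j\ge1}A_jk^{-j}\Big). \tag{11}
$$

Each $A_j$ is a polynomial with rational coefficients in the entries of $H^{-1}$ and the derivatives of $h$ at $0$. It is thus a polynomial over $\mathbb Q$ in $(\eta,b,\Lambda)$, divided by a power of $\det H$. For our $h$, all $A_j$ vanish.

The numerators of the $A_j$ and the two equations in (10) define a real algebraic set over $\mathbb Q$. By Tarski's transfer principle (Bochnak et al., 1998), points with real algebraic coordinates are dense in this set. At such a point close to the original one, we still have $\eta_v>0$, $\Lambda_v\succ0$ and $H\succ0$. The origin is still the only critical point, because it is nondegenerate and the critical sets stay bounded.

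It suffices to show, at each such algebraic point, that all $b_v$ vanish and all $\Lambda_v$ agree, since these conditions pass to the limit. From now on the parameters of $h$ are algebraic.

*The expansion is exact.* Let $V(t)=\operatorname{vol}\{-\log h<t\}$. The function $-\log h$ is proper and analytic and has no positive critical value. Its level sets are carried into one another by the analytic flow of its normalized gradient, so $V$ is analytic on $(0,\infty)$. By the analytic Morse lemma, $V(t)=t^{m/2}\sum_{j\ge0}v_jt^j$ for small $t$, with a convergent series. Also, $V$ grows at most polynomially. Watson's lemma gives

$$
\int h^k=k\int_0^\infty e^{-kt}V(t)\,dt\sim\sum_jv_j\,\Gamma(m/2+j+1)\,k^{-m/2-j}.
$$

Comparison with (11) shows that $v_j=0$ for $j\ge1$. By analyticity, $V(t)=v_0t^{m/2}$ for all $t>0$. Hence the leading term of (11) is exact for every $k$. At $k=1$ this says

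$$
\sum_v\eta_v(\det\Lambda_v)^{-1/2}\exp\big(\tfrac12b_v^\top\Lambda_v^{-1}b_v\big)=(\det H)^{-1/2}. \tag{12}
$$

*Conclusion.* By the Lindemann–Weierstrass theorem, exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers (Baker, 1975, Theorem 1.4). The coefficients in (12) are positive and algebraic, so every exponent is zero. Thus all $b_v=0$ and $H=\sum_v\eta_v\Lambda_v$. Now (12) is the equality case of Jensen's inequality for the strictly convex function $\Lambda\mapsto(\det\Lambda)^{-1/2}$. So all $\Lambda_v$ agree. ∎

**Proof of Theorem 2:** Distinct Gaussian densities are linearly independent (Yakowitz & Spragins, 1968). So if $r$ is Gaussian, each group has one member and $M'=M$. This includes the case $n=d$. Under (a), some group has one member, so $r$ is Gaussian.

Assume (b) and $n<d$. Rescale one of the remaining variables $y$ so that the change of variables $w\mapsto(z,y)$ from Theorem 1 preserves volume. With $p_0=\sum_u\rho_uN_u$, we then have

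$$
p=p_0(z)\varphi(\varepsilon),\qquad q=p_0(z)r(y).
$$

By (5), $Z_k(r)=Z_k(\varphi)$ for all $k$, and so $\max r=\max\varphi$.

By continuity, $p=q\circ g^{-1}\circ f$ everywhere. A point $x_0$ is critical for a smooth function when its increments are $o(|x-x_0|)$. Locally bi-Lipschitz maps preserve this property, so $p$ and $q$ have the same critical values.

The critical values of a product of positive functions of separate variables are the products of their critical values. Let $t>0$ be the least critical value of $p_0$. The least critical value of $p$ is $t\max\varphi$. That of $q$ is $t$ times the least critical value of $r$. Hence every critical point of $r$ is a global maximum, and Lemma 6 applies. ∎

## C Identifiability without Exceptions: Shared Covariance

**Theorem 3.** *Let $p=\sum_u\rho_u\mathcal N(\mu_u,\Sigma)$ and $q=\sum_v\rho'_v\mathcal N(\mu'_v,\Sigma')$ be any finite mixtures on $\mathbb R^d$, with $\Sigma,\Sigma'\succ0$. Then (5) holds if and only if $p=q\circ\Phi$ for an affine map $\Phi$ with determinant $\pm1$.*

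**Proof:** Only the forward implication needs proof. We may assume that within each mixture the weights are positive and the means are distinct. Put

$$
\delta_{uu'}=\tfrac12\|\Sigma^{-1/2}(\mu_u-\mu_{u'})\|^2,\qquad Q(\alpha)=\sum_{u<u'}\alpha_u\alpha_{u'}\delta_{uu'},
$$

and define $\delta'$ and $Q'$ likewise. With $\tau=(\det\Sigma/\det\Sigma')^{1/2}$, Gaussian integration turns (5) into

$$
\sum_{|\alpha|=k}\binom k\alpha\rho^\alpha e^{-Q(\alpha)/k}=\tau^{k-1}\sum_{|\beta|=k}\binom k\beta(\rho')^\beta e^{-Q'(\beta)/k}. \tag{13}
$$

*Step 1: separating radicals.* Let $L\subset\mathbb R$ be the field generated by the weights, $\tau$, and all $e^{\delta_{uu'}}$ and $e^{\delta'_{vv'}}$. Let $V$ be the $\mathbb Q$-span of the $\delta_{uu'}$ and $\delta'_{vv'}$, and set

$$
\Gamma=\{x\in V:e^x\in L\}.
$$

The group $\Gamma$ is finitely generated. Indeed, the algebraic closure $L_0$ of $\mathbb Q$ in $L$ is a number field. The quotient $L^\times/L_0^\times$ embeds in the free abelian group of divisors of a normal projective model of $L$. The quotient of $L_0^\times$ by its finitely generated group of integral units embeds in the free abelian group of fractional ideals. Hence every subgroup of $L^\times$ of finite rank is finitely generated, and this applies to $e^\Gamma$. So $\Gamma\cong\mathbb Z^t$ for some $t$.

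Let $x\in V\setminus\Gamma$, and let $m>1$ be least with $e^{mx}\in L$. The minimal polynomial of $e^x$ over $L$ divides $X^m-e^{mx}$. If it has degree $m'$, its constant term is real and of modulus $e^{m'x}$, which forces $m'=m$. So $e^x$ has trace zero over $L$.

Now multiply (13) by $e^x$, for any $x\in V$, and take the normalized trace down to $L$. This leaves

$$
\sum_{\substack{|\alpha|=k\\x-Q(\alpha)/k\in\Gamma}}\binom k\alpha\rho^\alpha e^{x-Q(\alpha)/k}=\tau^{k-1}\sum_{\substack{|\beta|=k\\x-Q'(\beta)/k\in\Gamma}}\binom k\beta(\rho')^\beta e^{x-Q'(\beta)/k}. \tag{14}
$$

This is an identity in the finitely generated domain $\mathcal R=\mathbb Z[\rho,\rho',\tau^{\pm1},e^\Gamma]$. By the Nullstellensatz over $\mathbb Z$, the maximal ideals of $\mathcal R$ have finite residue fields and their intersection is zero.

*Step 2: choosing $k$.* Fix $h\ge2$ and a maximal ideal $\mathfrak m$, and let $K=|\mathcal R/\mathfrak m|$. Let $\mathcal S$ be the finite set of all distance arrays $(\delta_{u_iu_j})_{i<j}$ and $(\delta'_{v_iv_j})_{i<j}$ of $h$-tuples of classes. Their entries lie in $\Gamma$. We claim there are powers $N_1,\dots,N_h$ of $K$ such that, with $k=\sum_jN_j$,

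$$
\sum_{i<j}N_iN_j(S_{ij}-S'_{ij})\notin k\Gamma\qquad\text{for all distinct }S,S'\in\mathcal S. \tag{15}
$$

For each pair $S\ne S'$, choose a coordinate of $\Gamma\cong\mathbb Z^t$ in which $S-S'$ is a nonzero integer array $(g_{ij})$. Since $N_h\equiv-\sum_{i<h}N_i$ modulo $k$, this coordinate of the sum in (15) is congruent to

$$
-\sum_{i<h}g_{ih}N_i^2+\sum_{i<j<h}(g_{ij}-g_{ih}-g_{jh})N_iN_j.
$$

This is a nonzero polynomial in $N_1,\dots,N_{h-1}$. Choose powers of $K$ at which none of these finitely many polynomials vanishes. Then choose $N_h$ so large that $k$ exceeds all their absolute values. This proves (15).

*Step 3: reduction modulo $\mathfrak m$.* Over $\mathcal R/\mathfrak m$, the Frobenius identity gives

$$
\Big(\sum_uX_u\Big)^k=\prod_{j=1}^h\sum_uX_u^{N_j}.
$$

Modulo $\mathfrak m$, a sum over $\alpha$ with coefficients $\binom k\alpha$ therefore becomes an unweighted sum over tuples $(u_1,\dots,u_h)$, with $\alpha=\sum_jN_je_{u_j}$. For such $\alpha$,

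$$
Q(\alpha)=\sum_{i<j}N_iN_j\delta_{u_iu_j},\qquad\rho^\alpha\equiv\prod_j\rho_{u_j}.
$$

The same holds for $\beta$, and $\tau^{k-1}\equiv\tau^{h-1}$.

Fix $S\in\mathcal S$ and take $x=\frac1k\sum_{i<j}N_iN_jS_{ij}$ in (14). By (15), exactly the tuples with distance array $S$ remain, and their exponential factor is one. Hence

$$
\Pr\nolimits_p(S)\equiv\tau^{h-1}\Pr\nolimits_q(S)\pmod{\mathfrak m},
$$

where $\Pr(S)$ is the probability that $h$ independently drawn classes have distance array $S$. Neither side depends on $\mathfrak m$, so the two are equal. Summing over $S$ gives $\tau=1$.

*Step 4: reconstruction.* Since $h$ was arbitrary, the distance arrays of infinite sequences of independently drawn classes have the same law in both models. Almost surely, such an array determines the weighted set of whitened means as a metric space. Indices at distance zero belong to the same mean, and their limiting frequency is its weight.

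There is therefore a bijection between the two sets of whitened means that preserves weights and distances. It extends to an isometry of $\mathbb R^d$. Undoing the whitening gives $\Phi$, whose determinant is $\pm1$ because $\tau=1$. ∎

## D Consequences for Estimation

### D.1 Approximate fits

Fix $p$ with $\lambda\notin\mathcal E$. Let $\mathcal Z$ be the set of $M$-component parameters $\theta$ satisfying (5), and suppose it is nonempty, as it is for Gaussian noise. For each element of $\mathcal Z$, Theorem 1 holds with a bijection $\kappa$.

**Corollary 1.** *For every compact set $\mathcal K$ of $M$-component parameters there are $C,\gamma>0$ such that, for all $\theta\in\mathcal K$ and all incompressible $f,g$,*

$$
\operatorname{dist}(\theta,\mathcal Z)\le C\,\mathrm{KL}\big(p\circ f^{-1}\,\big\|\,q_\theta\circ g^{-1}\big)^\gamma.
$$

**Proof:** Let $\Psi(\theta)=\sum_{k\ge1}(Z_k(q_\theta)-Z_k(p))^2/k!$. On a small complex neighborhood of any parameter, $\sup|q_\theta|$ and $\int|q_\theta|$ are bounded. So the $Z_k$ grow at most exponentially there, and $\Psi$ is real analytic with zero set $\mathcal Z$. The inequality of Łojasiewicz (1959) gives $\operatorname{dist}(\theta,\mathcal Z)\le C_1\Psi(\theta)^\gamma$ on $\mathcal K$.

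If $B$ bounds $p$ and all $q_\theta$ with $\theta\in\mathcal K$, then

$$
|Z_k(q_\theta)-Z_k(p)|\le kB^{k-1}\,\|p\circ f^{-1}-q_\theta\circ g^{-1}\|_1.
$$

Squaring, summing and applying Pinsker's inequality gives $\Psi\le C_2\,\mathrm{KL}$. ∎

### D.2 Several unlabeled datasets

**Corollary 2.** *Consider $M$ unlabeled datasets generated by (1) with the same $f,\mu,\lambda,\varphi$ and with linearly independent positive weight vectors. Suppose an estimating model reproduces all of them, using one incompressible $g$, one set of $M$ components, and free positive weights for each dataset. For almost all $\lambda$, it then reproduces every class-conditional density $p(x\mid u)$, up to one relabeling of the classes.*

**Proof:** Exclude the $M$ null sets given by Theorem 1. Exclude also the null set of $\lambda$ for which a nontrivial permutation of the entries of one column is proportional to some column. Each dataset then yields a bijection $\kappa$.

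For every dataset, the indices $j_i$ are exactly the nonconstant columns of $\lambda'$. By (9), two different bijections would produce one of the excluded proportionalities. So the bijections agree, and after relabeling the two models have the same invertible matrix of weights. Multiplying the vector of $M$ data densities by its inverse gives the class-conditional densities of both models. ∎

Equality of the class-conditional densities is the starting point of Sorrenson et al. (2020, Appendices A and B). Suppose in addition that $f$ and $g$ are diffeomorphisms, and that the natural parameters of the classes affinely span $\mathbb R^{2n}$. Their result then gives $z_i=a_iw_{j_i}+b_i$ pointwise, for suitable indices and constants, although no class label or class proportion was observed.
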